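# A Sharp Threshold for Divergence of the Least-Square-Based Three-Term Projection Method on $\ell_1$-Norm Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods treat $\ell_1$-regularized least squares through an equation $\min\{z,Hz+c\}=0$, which is commonly taken to be monotone for every sensing matrix $A$. We ask whether the least-square-based three-term method DF-LSTT can diverge on this equation. If $\|A\|\le2$, its iterates are bounded for all admissible parameters. If $\|A\|>2$, the equation is never monotone. For suitable line search parameters, the method diverges from the origin on problems with $\|A\|$ arbitrarily close to $2$. Divergence also occurs for arbitrary fixed parameters. For almost every underdetermined matrix with at least five rows that permits $\ell_1$ recovery of all 5-sparse signals, and for any data, a sufficiently large change of measurement units produces exponential divergence from an open set of starting points.

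**Keywords:** compressed sensing; $\ell_1$-norm regularization; conjugate gradient method; projection method; monotonicity; divergence

**MSC:** 65K05; 90C30; 90C33

## 1. Introduction

A sparse signal $x\in\mathbb R^n$ is often estimated from noisy measurements $b\approx Ax$, where $A\in\mathbb R^{m\times n}$, by solving

$$\min_x\ \tau\|x\|_1+\tfrac12\|Ax-b\|^2,\qquad \tau>0. \tag{1}$$

The units of measurement play no role in this model. For $\lambda>0$, the data $(\lambda A,\lambda b,\lambda^2\tau)$ give the same minimizers as $(A,b,\tau)$.

Figueiredo, Nowak, and Wright [2] wrote (1) as a quadratic program over an orthant. Xiao, Wang, and Hu [3] passed from this program to a nonsmooth equation. Conjugate gradient projection methods for (1) were then developed by Xiao and Zhu [4], Liu and Li [5], and Sun and Tian [6], among others. Ibrahim et al. [1] obtained the DF-LSTT method by combining the least-squares direction of Tang, Li, and Cui [7] with the projection step of Solodov and Svaiter [8].

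The convergence theorem in [1] requires the equation to be monotone. This property is quoted from ([3], Lemma 2.2) with no restriction on $A$, and the same assertion appears in recent work ([9], Section 6). The closest earlier analysis known to us is that of Zhao and Li [10], who gave sufficient conditions for the monotonicity of such residual maps. In the present setting, their cocoercivity argument covers $\|A\|\le\sqrt2$. A loss of monotonicity, however, does not by itself make an algorithm fail. We know of no earlier boundedness or divergence theorem for DF-LSTT on the nonmonotone instances of (1).

We therefore ask whether DF-LSTT can diverge on (1), and whether a change of units is enough to cause this. We prove three results.

1. If $\|A\|\le2$, the iterates are bounded, whatever the search directions (Theorem 1).
2. The constant $2$ cannot be increased. With a large initial step and a small line search constant, DF-LSTT can diverge from the origin just above it (Theorem 2).
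3. For any admissible parameters, a generic matrix that recovers 5-sparse signals gives an open set of divergent starting points once $\lambda$ is large (Theorem 3).

The divergence proofs use the particular denominator chosen in [1]. With it, the three-term update can act as a contraction toward a direction that reproduces itself with increasing length.

Section 2 studies the equation, and Section 3 states and rescales the algorithm. Section 4 establishes the threshold, and Section 5 treats generic sensing matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, $e$ for a vector of ones, and $e_i$ for a coordinate vector. Minima and the parts $z_\pm=\max\{\pm z,0\}$ are taken componentwise.

## 2. Reformulation of the Model

For $z=(z',z'')\in\mathbb R^{2n}$, call $\bar z=z'-z''$ the signal of $z$. Put

$$G=A^TA,\qquad H=\begin{bmatrix}G&-G\\-G&G\end{bmatrix},\qquad c=\tau e+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix}.$$

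The minimizers of (1) are the signals of the solutions of

$$F(z):=\min\{z,Hz+c\}=0,\qquad z\in S:=\mathbb R^{2n}_+. \tag{2}$$

A change of units replaces $F$ by $F_\lambda(z)=\min\{z,\lambda^2(Hz+c)\}$. For comparison, we first recall the known cocoercivity argument (see [10]).

**Lemma 1.** *If $\|A\|\le\sqrt2$, then $F$ is monotone.*

**Proof.** Let $q=F(z+h)-F(z)$. Each $q_i$ lies between $h_i$ and $(Hh)_i$, so $(q-h)^T(q-Hh)\le0$. Since $\|H\|=2\|A\|^2\le4$,

$$q^Th\ge\|q\|^2-q^THh+h^THh\ge h^THh-\tfrac14\|Hh\|^2\ge0.\qquad\square$$

The behavior of $F$ at infinity changes at a different value of $\|A\|$.

**Lemma 2.** *The following statements hold for all $b$ and all $\tau>0$.*

1. *If $\|A\|\le2$, there are $a\in S$ and $C>0$ such that*
$$F(z)^T(z-a)\ge\tau\|z\|_1-C,\qquad\forall z\in\mathbb R^{2n}. \tag{3}$$
2. *If $\|A\|>2$, there is $h\in S$ such that $F(sh)^T(sh-a)\to-\infty$ as $s\to\infty$, for every $a$. In particular, $F$ is neither monotone nor pseudomonotone on $S$.*

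**Proof.** For the first statement, choose $\hat x$ with $G\hat x=A^Tb$, and set

$$K=2\|\hat x\|_\infty+8\tau,\quad a=(K+\tau)e,\quad q=G(\bar z-\hat x),\quad h=(q,-q).$$

Then $F_i(z)=\tau+h_i-\mu_i$, where $\mu_i=(\tau+h_i-z_i)_+$. Hence

$$F(z)^T(z-a)=q^T\bar z-\tau e^Ta+\sum_{i=1}^{2n}\big[\tau z_i-\mu_i(z_i-K-\tau)\big].$$

If $z_i\ge0$, the arithmetic–geometric mean inequality bounds the bracket below by $\tau|z_i|-\frac14(h_i-K)_+^2$. If $z_i<0$, then $\mu_i\ge|z_i|-|h_i|$ and $K+\tau-z_i\ge2\tau$, so the bracket is at least $\tau|z_i|-2\tau|h_i|$. Moreover, $G^2\preceq4G$ gives

$$q^T\bar z\ge\tfrac14\|q\|^2-\|\hat x\|_\infty\|q\|_1.$$

Combining these bounds,

$$F(z)^T(z-a)\ge\tau\|z\|_1-\tau e^Ta+\tfrac14\sum_{j=1}^n\big[q_j^2-2K|q_j|-(|q_j|-K)_+^2\big].$$

Each bracket in the last sum is at least $-K^2$, which proves (3).

For the second statement, let $Gx=\mu x$ with $\|x\|=1$ and $\mu=\|A\|^2>4$. Give $h_j$ and $h_{n+j}$ the values $\frac\mu2|x_j|$ and $(\frac\mu2-1)|x_j|$, ordered so that $\bar h=x$. The corresponding entries of $\min\{h,Hh\}$ are $\frac\mu2|x_j|$ and $-\mu|x_j|$. Thus

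$$s^{-2}F(sh)^T(sh-a)\to\min\{h,Hh\}^Th=\mu(1-\mu/4)<0.$$

Taking $a$ to be a solution of (2) gives the last assertion. $\square$

**Remark 1.** A matrix with unit columns satisfies $\|A\|^2\ge n/m$. For such a matrix, (2) is never monotone when $n>4m$. Matrices with orthonormal rows are covered by Lemma 1.

Monotonicity can also fail for $\sqrt2<\|A\|\le2$. Take $A=(\sigma,\theta)$ with $\sqrt2<\sigma<2$ and small $\theta>0$, and let $b=2\tau\theta$. At $z=(\tau/2,2\tau,\tau/2,0)$, the vector $h=(1,-\sigma/\theta,-1,0)$ gives $h^TF'(z)h=2-\sigma^2<0$.

## 3. Algorithm

We recall the method of [1], with its denominator written in an equivalent form.

---

**Algorithm 1** DF-LSTT

**Input.** A point $t_0\in S$ and parameters $\beta>0$, $\varsigma>0$, $\rho\in(0,1)$, $\zeta\in(0,2)$.

**Step 0.** Set $d_0=-F(t_0)$ and $k=0$.

**Step 1.** Stop if $F(t_k)=0$. Otherwise, take the largest $\alpha_k\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ for which $u_k=t_k+\alpha_kd_k$ satisfies

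$$-F(u_k)^Td_k\ge\varsigma\alpha_k\|d_k\|^2. \tag{4}$$

**Step 2.** Set

$$t_{k+1}=\big(t_k-\zeta\delta_kF(u_k)\big)_+,\qquad\delta_k=\frac{F(u_k)^T(t_k-u_k)}{\|F(u_k)\|^2}. \tag{5}$$

**Step 3.** With $y_k=F(t_{k+1})-F(t_k)$, set

$$d_{k+1}=-F(t_{k+1})+\beta_{k+1}d_k-v_{k+1}y_k, \tag{6}$$

$$\beta_{k+1}=\frac{y_k^TF(t_{k+1})}{\|d_k\|^2+(y_k^Td_k)_+}-\frac{F(t_{k+1})^Td_k}{\|d_k\|^2},\qquad v_{k+1}=\frac{F(t_{k+1})^Td_k}{\|d_k\|^2+(y_k^Td_k)_+}.$$

Increase $k$ by one and go to Step 1.

---

**Remark 2.** Formula (6) gives $F(t_k)^Td_k\le-\|F(t_k)\|^2$, so the line search terminates without monotonicity. We omit the test $\|F(t_k)\|\le Tol<1$ used in [1]. In the divergent runs below, every residual has norm greater than one.

To follow a growing sequence, we rescale it. Apply the algorithm to $F_\lambda$, and fix a positive diagonal matrix $E$ and a number $D_0>0$. Put $\epsilon=1/(\beta\lambda^2)$ and $D_{k+1}=\beta_{k+1}D_k$. As long as $D_k>0$, define

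$$w^k=\frac{Ed_k}{D_k},\qquad p^k=\frac{E^{-1}t_k}{\beta D_k},\qquad c^k=\frac{E^{-1}c}{\beta D_k}.$$

For $k\ge1$, also put $r_k=D_{k-1}/D_k$ and $\xi^k=(p^k,c^k,r_k)$. Let

$$\Phi(p,c')=\min\{\lambda^{-2}p,\ E^{-1}HEp+c'\},$$

and define the following functions of $(w,p,c')$:

$$\begin{aligned}
\nu&=\epsilon\|E^{-1}w\|^2,&g&=\Phi(p+E^{-2}w,c'),\\
\ell&=-\zeta g^Tw/\|Eg\|^2,&\pi&=(p-\ell g)_+,\\
\chi&=\Phi(p,c'),&f&=\Phi(\pi,c'),\\
N&=(f-\chi)^TE^2f-\epsilon f^Tw,\qquad&\Psi&=\nu+f^Tw.
\end{aligned}$$

Here $\chi$, $g$, and $f$ are the scaled residuals at the current point, the first trial point, and the next point. An index $k$ denotes evaluation at $(w^k,p^k,c^k)$.

**Lemma 3.** *Suppose that $D_k>0$ and that, at iteration $k$,*

$$-g^Tw>\varsigma\beta\nu,\qquad(f-\chi)^Tw<0,\qquad N>0. \tag{7}$$

*Then $\alpha_k=\beta$, $t_{k+1}=\beta D_kE\pi^k$, and $D_{k+1}>0$. With the right-hand sides evaluated at iteration $k$,*

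$$w^{k+1}=w-\frac{E^2\big[\nu f+(f^Tw)(f-\chi)\big]}{N},\qquad\xi^{k+1}=\frac{\epsilon\nu}{N}(\pi,c',1). \tag{8}$$

**Proof.** We have $F_\lambda(\beta D_kEp)=\epsilon^{-1}D_kE\Phi(p,c^k)$ and $\|d_k\|^2=D_k^2\nu/\epsilon$. The first inequality in (7) therefore gives (4) with $\alpha_k=\beta$. Next, $\zeta\delta_kF_\lambda(u_k)=\beta D_k\ell Eg$, which gives $t_{k+1}$.

The second inequality says that $y_k^Td_k<0$. Hence $v_{k+1}=f^Tw/\nu$ and $\beta_{k+1}=N/(\epsilon\nu)>0$. Substitution in (6) yields (8). $\square$

## 4. Boundedness and Divergence

**Theorem 1.** *Let $\|A\|\le2$. For all $b$, $\tau>0$, $t_0\in S$, and admissible parameters, the iterates of DF-LSTT are bounded. The same holds for any sequence satisfying (4) and (5) with $\alpha_k>0$ and arbitrary nonzero directions $d_k$.*

**Proof.** Take $a$ and $C$ from Lemma 2. The usual projection estimate [8], followed by (3) and (4), gives

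$$\begin{aligned}
\|t_{k+1}-a\|^2&\le\|t_k-a\|^2-\zeta\delta_k\big[(2-\zeta)F(u_k)^T(t_k-u_k)+2F(u_k)^T(u_k-a)\big]\\
&\le\|t_k-a\|^2-\zeta\delta_k\big[(2-\zeta)\varsigma\|t_k-u_k\|^2+2\tau\|u_k\|_1-2C\big].
\end{aligned}$$

If the last bracket is nonnegative, the distance to $a$ does not increase. Otherwise, $\|u_k\|$ and $\|t_k-u_k\|$ are bounded by constants independent of $k$. Since $\|t_{k+1}-t_k\|\le\zeta\|t_k-u_k\|$, we then have $\|t_{k+1}-a\|\le C'$ for a fixed $C'$. Thus $\|t_k-a\|\le\max\{\|t_0-a\|,C'\}$ for all $k$. $\square$

For divergence, we consider families indexed by $\epsilon\downarrow0$. The data, the parameters, and $E$ may depend on $\epsilon$. A subscript $\circ$ denotes the limit as $\epsilon\to0$ with $p=c'=0$.

**Assumption 1.** *The matrices $E$ have a limit $E_\circ$, and there is a vector $w^*$ with the following properties.*

*A1. On a fixed neighborhood of $(w^*,0,0)$ and for small $\epsilon$, the first inequality in (7) holds. The functions $\nu,\pi,\chi,f$ are uniformly Lipschitz there and converge uniformly as $\epsilon\to0$.*

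*A2. We have $\Psi_\circ(w^*)=0$, and there is a vector $\phi$ such that*
$$\Psi(w',p,c')-\Psi(w,p,c')=\phi^T(w'-w)+o(\|w'-w\|)$$
*as $w,w'\to w^*$ and $(p,c',\epsilon)\to0$.*

*A3. With $f^*=f_\circ(w^*)$, the vector $E_\circ f^*$ has a negative entry, and*
$$\kappa:=1-\frac{\phi^TE_\circ^2f^*}{\|E_\circ f^*\|^2}\in(0,1).$$

The next lemma is an invariant cone argument, in which one slowly decaying scalar dominates all the errors.

**Lemma 4.** *Under Assumption 1, there are a neighborhood $U$ of $w^*$ and a constant $\mu>0$ with the following property. Fix $\hat w\in U$ with $\Psi_\circ(\hat w)<0$. If (7) holds at $k=0$ and $\epsilon+\|w^1-\hat w\|+\|\xi^1\|$ is sufficiently small, then (7) holds at every iteration. Moreover, for $k\ge1$,*

$$D_{k+1}\ge\frac{\mu D_k}{\epsilon\nu_k},\qquad\|F_\lambda(t_{k+1})\|\ge\frac{\mu D_k}{\epsilon},\qquad\|Ht_{k+1}\|\ge\mu\beta D_k, \tag{9}$$

*and $w^k$ remains in a fixed ball about $w^*$. In particular, $\|\bar t_k\|$ and $\|F_\lambda(t_k)\|$ tend to infinity at least geometrically.*

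**Proof.** Since $\chi=0$ when $p=c'=0$, we have $N_\circ(w^*)=\|E_\circ f^*\|^2>0$. Choose $\mu>0$ and a small ball $B$ about $(w^*,0)$, in the norm $\|w\|+\|\xi\|$, on which the following hold for small $\epsilon$: $N\ge\mu$, $\|Ec'\|\le\mu$, and some entry of $Ef$ is at most $-2\mu$.

We study the recursion (8) on $B$ and verify (7) afterward. Put $\psi=\Psi-rf^Tw$. At iteration $k$, the first formula in (8) reads

$$w^{k+1}-w^k=-\psi\frac{E^2f}{N}-\frac{f^Tw}{N}E^2(rf-\chi). \tag{10}$$

Define

$$\Delta_k=\|w^{k+1}-w^k\|+\|\xi^{k+1}-\xi^k\|,\qquad\eta_k=\|\xi^{k+1}-\xi^k\|+\|r_kf^k-\chi^k\|.$$

Fix $\vartheta>0$ with $0<\kappa-2\vartheta<\kappa+2\vartheta<1$. After shrinking $B$, there is $C\ge1$, with $\|w\|\le C$ on $B$, such that for small $\epsilon$,

$$\Delta_k\le C(|\psi_k|+\eta_k),\qquad\eta_{k+1}\le C\epsilon\Delta_k,\qquad|\psi_{k+1}-\kappa\psi_k|\le\vartheta|\psi_k|+C\eta_k. \tag{11}$$

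The first estimate requires only that state $k$ lie in $B$, and follows from (10). The other two also require that state $k+1$ lie in $B$. For the second, note that $\xi^{k+1}$ is $\epsilon$ times a bounded Lipschitz function of state $k$, and that $\chi^{k+1}=r_{k+1}f^k$ by homogeneity of $\Phi$. The third follows from (10), A2, and the definition of $\kappa$, because $rf^Tw$ has Lipschitz constant $O(|r|)$ in $w$.

Choose $U$ so that, for $\hat w\in U$, the number

$$\|\hat w-w^*\|+\frac{2C|\Psi_\circ(\hat w)|}{1-\kappa-2\vartheta}$$

is less than half the radius of $B$. We prove by induction that state $k$ lies in $B$ and

$$\psi_k<0,\qquad C\eta_k\le\vartheta|\psi_k|,\qquad|\psi_k|\le(\kappa+2\vartheta)^{k-1}|\psi_1|. \tag{12}$$

This holds for $k=1$, since $\psi_1\to\Psi_\circ(\hat w)<0$ and $\eta_1\to0$ as the quantity in the hypothesis tends to zero.

Suppose it holds up to $k$. Then $\Delta_j\le2C|\psi_j|$ for $1\le j\le k$, and summing shows that state $k+1$ lies in $B$. By (11),

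$$\frac{\psi_{k+1}}{\psi_k}\in[\kappa-2\vartheta,\kappa+2\vartheta],\qquad C\eta_{k+1}\le2C^3\epsilon|\psi_k|\le\vartheta|\psi_{k+1}|,$$

provided that $2C^3\epsilon\le\vartheta(\kappa-2\vartheta)$. This completes the induction.

At every iteration $k\ge1$, we now have

$$(f-\chi)^Tw=\psi-\nu+(rf-\chi)^Tw\le\psi_k+C\eta_k<0.$$

Thus (7) holds, and the recursion describes the actual run by Lemma 3.

The first two bounds in (9) follow from the choice of $B$. Since $\pi\ge0$, a negative entry of $Ef$ equals the corresponding entry of $HE\pi+Ec'$. This gives the third bound. Finally, $\nu_k$ is uniformly bounded and $Ht=(G\bar t,-G\bar t)$, which gives the last assertion. $\square$

**Theorem 2.** *Let $R>2$ and $\zeta\in(0,2)$. There are $\beta_*,\varsigma_*>0$ such that the following holds whenever $\beta\ge\beta_*$, $0<\varsigma\le\varsigma_*/\beta$, and $\rho\in(0,1)$. For some problem (1) with $A\in\mathbb R^{3\times4}$ and $\|A\|<R$, DF-LSTT started at $t_0=0$ satisfies $\|\bar t_k\|\to\infty$ and $\|F(t_k)\|\to\infty$, at least geometrically.*

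**Proof.** The two coordinates belonging to a zero column stay at zero, so it suffices to construct a $3\times3$ matrix. Fix $\sigma\in(2,R)$, and for small $\theta>0$ put

$$A=\begin{bmatrix}\sigma&-\theta^2&-\theta\\0&\theta^4&0\\0&0&1\end{bmatrix},\qquad E=\operatorname{diag}(1,\theta^2,1,1,1,1).$$

Then $\|A\|\to\sigma$ as $\theta\to0$. Take $\lambda=1$ and $\epsilon=1/\beta=\omega\theta^4$, where $\omega>0$ is fixed below.

*Step 1: the limiting functions.* The matrices $E^{-1}HE^{-1}$ and $E^{-1}HE$ are polynomial in $\theta$. At $\theta=0$, the first sends $w$ to

$$(\sigma\gamma,\ -\gamma,\ w_3-w_6,\ -\sigma\gamma,\ 0,\ w_6-w_3),\qquad\gamma=\sigma(w_1-w_4)-w_2.$$

The second is given by the same formula with $w_2$ replaced by zero. Also, $\nu\to\omega w_2^2$.

Let $s_-<s_+$ be the roots of $s^2-\sigma s+1$. Both lie in $(1/\sigma,\sigma)$. For $s\in(s_-,s_+)$, take

$$w^*=w(s):=(s,\sigma s-1,0,0,0,0).$$

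At this point $\gamma=1$, and the limiting values are

$$g=(s,-1,0,-\sigma,0,0),\quad\pi=\ell(0,1,0,\sigma,0,0),\quad f=\ell(-\sigma^3,1,0,\sigma,0,0).$$

Here $\ell>0$, because $-g^Tw^*=\sigma s-1-s^2>0$.

In coordinates $1,2,4$, none of the minima or positive parts has a tie. In particular, the unbounded argument $p_2+w_2/\theta^4$ in $g_2$ is not selected nearby. This proves the regularity required in A1.

Coordinates $3,5,6$ of $w,g,\pi,f$ vanish at the limiting point. They affect $\Psi$ only through products of two such coordinates or through coefficients that vanish with $\theta$. These contributions have Lipschitz constant $o(1)$. Hence the expansion in A2 holds, with $\phi$ the gradient at $w^*$ of

$$\omega w_2^2-LY, \tag{13}$$

where

$$M=\sigma\gamma w_1-\gamma^2-w_1^2,\qquad L=\frac{\zeta\gamma M}{w_1^2+\sigma^2\gamma^2},\qquad Y=\sigma^3w_1-w_2-\sigma w_4.$$

Near $w^*$, expression (13) equals $\Psi_\circ(w)$ when $w_3=w_5=w_6=0$.

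*Step 2: choice of $s$ and $\omega$.* Let $\Omega(s)$ be the value of $LY/w_2^2$ at $w(s)$. This rational function is positive on $(s_-,s_+)$ and vanishes at both ends. Setting $\omega=\Omega(s)$ gives $\Psi_\circ(w^*)=0$.

Put $h=(\sigma^3,0,0,-\sigma,0,0)$. Then $E_\circ f^*=E_\circ^2f^*=-Lh$ and $\partial_hY=\|h\|^2$, so

$$\kappa=-\frac{Y\,\partial_hL}{L\|h\|^2}.$$

At $s=s_\pm$, we have $L=0$ and $Y>0$, and $\partial_hL$ has the sign of

$$\partial_hM=(\sigma-2s)\big(\sigma^3-s(\sigma^4+\sigma^2)\big).$$

The second factor is negative because $s>1/\sigma$. Thus $\kappa\to+\infty$ as $s\downarrow s_-$, and $\kappa\to-\infty$ as $s\uparrow s_+$. It follows that $\kappa\in(0,1)$ on an open interval. Fix $s$ in this interval with $\Omega'(s)\ne0$.

Let $\varsigma_*=M/(2\omega w_2^2)$, evaluated at $w^*$. If $\varsigma\beta\le\varsigma_*$, the first inequality in (7) holds on a fixed neighborhood. Assumption 1 is now verified, uniformly in such $\varsigma$. Choose $\hat s$ close to $s$ with $\Omega(\hat s)>\omega$. Then $\hat w=w(\hat s)$ lies in $U$, and $\Psi_\circ(\hat w)<0$.

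*Step 3: the first iteration.* Put $\tau=\sigma\beta$, and define $b$ by

$$A^Tb=\tau e+(\hat w_1,\hat w_2/\theta^2,0).$$

With $t_0=0$ and $D_0=1$, we get $w^0=\hat w$, $p^0=0$, and $\chi^0=-\epsilon E^{-2}\hat w$. The vector $c^0$ is bounded. Its first three entries agree with those of $\chi^0$, and its last three are at least $2\sigma$. For small $\theta$, therefore,

$$g^0=(\hat s,\ -1-\omega\hat w_2+\theta^4\hat w_2,\ -\theta,\ 0,0,0).$$

Hence $-(g^0)^T\hat w\to M(\hat w)+\omega\hat w_2^2$. Since $\hat w$ is close to $w^*$, the first inequality in (7) holds, and $\ell_0$ has a positive limit. Next,

$$\pi^0=(0,O(1),\ell_0\theta,0,0,0),\qquad f^0-\chi^0=\ell_0(-\sigma\theta^2,\theta^2,\theta,0,0,0)+O(\theta^4).$$

Consequently,

$$(f^0-\chi^0)^T\hat w=-\ell_0\theta^2+O(\theta^4),\qquad N_0=\ell_0^2\theta^2+O(\theta^4),$$

so (7) holds at $k=0$.

Since $(\chi^0)^T\hat w=-\nu_0$, the bracket in (8) equals

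$$\nu_0\chi^0+\big((f^0-\chi^0)^T\hat w\big)(f^0-\chi^0).$$

After multiplication by $E^2$, this is $O(\theta^3)$. Thus $w^1=\hat w+O(\theta)$ and $\xi^1=O(\theta^2)$. Lemma 4 applies for all small $\theta$, that is, for all large $\beta$. $\square$

## 5. Application to Compressed Sensing

Theorem 2 uses special matrices and parameters to approach the threshold. We now fix the parameters and let the matrix be generic. We say that $A$ *recovers 5-sparse signals* if every $x$ with at most five nonzero entries is the unique minimizer of $\|x'\|_1$ subject to $Ax'=Ax$.

For $x\in\mathbb R^n$, define

$$P=\sum_i\big(x_i(Gx)_i\big)_-,\qquad Q=\sum_i\big(x_i(G^2x)_i\big)_+,\qquad W=\sum_{i:\,x_i(G^2x)_i>0}x_i(G^4x)_i.$$

Note that $Q\ge x^TG^2x=\|Gx\|^2$.

**Lemma 5.** *Let $5\le m<n$. For every $A$ outside a proper algebraic subset of $\mathbb R^{m\times n}$, there is a vector $x$ with support $\{1,\dots,5\}$ such that $Gx$ and $G^2x$ have no zero entries and*

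$$P>Q\left|\frac{(Gx)_1}{(G^2x)_1}\right|,\qquad0<Q\frac{(G^4x)_1}{(G^2x)_1}-W<\|G^2x\|^2. \tag{14}$$

**Proof.** Let $X=\operatorname{span}\{e_1,\dots,e_5\}$. We impose three conditions.

(a) The functionals $(Gx)_1$, $(G^2x)_1$, $(G^4x)_1$, $x_5$, $(Gx)_5$ are independent on $X$.

(b) For $2\le i\le5$, the functional $(G^2x)_i$ on $X$ is outside the span of the first three functionals in (a).

(c) No entry of $G$ or $G^2$ is zero.

Each requirement fails on an algebraic set, and we check that these sets are proper. Condition (c) holds when $A$ has positive entries.

For (a) and (b), let all columns after the fifth vanish. The leading block of $G$ can then be any positive definite $5\times5$ matrix. Such matrices form an open set of symmetric matrices, so it suffices to test the relevant minors on any symmetric matrix. For the adjacency matrix of the path $1,2,3,4,5$, the functionals in (a) have coefficient vectors

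$$e_2,\qquad e_1+e_3,\qquad2e_1+3e_3+e_5,\qquad e_5,\qquad e_4,$$

which are independent. The functional $(G^2x)_2$ has coefficient vector $2e_2+e_4$, which gives (b) for $i=2$. Relabeling handles each of the other values of $i$.

Now assume (a)–(c). On the plane in $X$ where the first three functionals vanish, choose $x^0$ with $x^0_5(Gx^0)_5<0$ and $(G^2x^0)_i\ne0$ for $2\le i\le5$. Both $P$ and $Q$ are positive at $x^0$. The restriction of $W$ to $X$ is continuous there. Indeed, the signs of $(G^2x)_i$ for $2\le i\le5$ are locally constant, and $(G^4x^0)_1=0$.

Choose $\omega$ so that $Q\omega-W=\frac12\|G^2x\|^2$ at $x^0$. By (a), there are points $x\in X$, tending to $x^0$ as $\theta\downarrow0$, with

$$\big((Gx)_1,(G^2x)_1,(G^4x)_1\big)=(\theta^2,\theta,\omega\theta).$$

For small $\theta$, inequalities (14) hold at $x$ and on a neighborhood of $x$ in $X$. By (c), we can choose a point in this neighborhood at which $x_1,\dots,x_5$ and all entries of $Gx$ and $G^2x$ are nonzero. $\square$

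**Theorem 3.** *Let $5\le m<n$. Suppose that $A$ lies outside the exceptional set of Lemma 5 and recovers 5-sparse signals. Fix any $b$, any $\tau>0$, and any admissible $\beta,\varsigma,\rho,\zeta$. There are $\lambda_*,\gamma_*>0$ such that, for every $\lambda\ge\lambda_*$, DF-LSTT applied to $(\lambda A,\lambda b,\lambda^2\tau)$ satisfies*

$$\|\bar t_{k+1}\|\ge(\gamma_*\lambda^4)^k\quad(k\ge1),\qquad\|F_\lambda(t_k)\|\to\infty,$$

*for all $t_0$ in a nonempty open subset of $S$ depending on $\lambda$. The objective values also tend to infinity.*

**Proof.** Take $E=I$ and let $\lambda\to\infty$, so that $\lambda^{-2}=\beta\epsilon$ and $\nu=\epsilon\|w\|^2$.

*Step 1: verification of Assumption 1.* With $x$ from Lemma 5, put

$$h=e_1+e_{n+1}\in\ker H,\qquad w(s)=(x_+,x_-)-sh,\qquad s_*=\frac{Q}{|(G^2x)_1|}>0,$$

and let $w^*=w(s_*)$. Define

$$q(w)=\big((G^2\bar w)_+,(G^2\bar w)_-\big).$$

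We have $g_\circ=-(Hw)_-$. By (14),

$$-g_\circ(w^*)^Tw^*=P-s_*|(Gx)_1|>0.$$

This gives A1 and shows that $\ell_\circ>0$ near $w^*$. The signal of $(Hw)_-$ is $-G\bar w$. Therefore, near $w^*$,

$$\pi_\circ=\ell_\circ(Hw)_-,\qquad f_\circ=-\ell_\circ q,\qquad\Psi_\circ=-\ell_\circ q^Tw.$$

Since $q^Tw(s)=Q-s|(G^2x)_1|$, we get $\Psi_\circ(w^*)=0$.

The minima defining $g$ and $f$ have no ties at the limiting point, because $Gx$ and $G^2x$ have no zero entries. If $(Hw^*)_i<0$, then $\pi_i$ is positive and smooth nearby. Otherwise,

$$\pi_i=\big(p_i-\ell\beta\epsilon(p_i+w_i)\big)_+,$$

which has Lipschitz constant $O(\epsilon)$ in $w$. Thus A2 holds with $\phi=\nabla\Psi_\circ(w^*)$.

Let $\dot q$ be the derivative of $q$ at $w^*$ in the direction $q(w^*)$. In this direction, $\bar w$ has derivative $G^2x$, so $G^2\bar w$ has derivative $G^4x$. It follows that

$$\dot q^Tw^*=W-Q\frac{(G^4x)_1}{(G^2x)_1},\qquad\kappa=1-\frac{\|q\|^2+\dot q^Tw^*}{\|q\|^2}=-\frac{\dot q^Tw^*}{\|G^2x\|^2}.$$

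By (14), $\kappa\in(0,1)$. Since $f^*\le0$ and $f^*\ne0$, A3 holds.

Take $s>0$ slightly below $s_*$, and set

$$\tilde w=w(s),\qquad\hat w=\tilde w-\Psi_\circ(\tilde w)\frac{f_\circ(\tilde w)}{\|f_\circ(\tilde w)\|^2}.$$

Then $\Psi_\circ(\tilde w)<0$ and $\Psi_\circ(\hat w)=(\kappa+o(1))\Psi_\circ(\tilde w)$ as $s\uparrow s_*$. Fix $s$ so that $\hat w\in U$ and $\Psi_\circ(\hat w)<0$.

*Step 2: the starting point.* We use the following characterization of exact recovery ([11], Theorem 4.30). A real vector $x$ with support $T$ is the unique $\ell_1$ minimizer with measurements $Ax$ if and only if the columns indexed by $T$ are independent and some $a\in\operatorname{range}A^T$ satisfies $a_i=\operatorname{sign}x_i$ on $T$ and $|a_i|<1$ off $T$.

Apply this to our $x$, and let $J$ be the support of $(x_+,x_-)$. Choose $z^0\in S$ with $A^T(A\bar z^0-b)=-\tau a$. Then $Hz^0+c$ vanishes on $J$ and is positive elsewhere. By independence of the five columns, there is also $z^1\in S$ with $(Hz^1)_J=-\tilde w_J$. Set

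$$t_0=z^0+\lambda^{-1}z^1+\lambda sh,\qquad D_0=\lambda.$$

Then

$$-w^0=\frac{F_\lambda(t_0)}{\lambda}=\min\big\{sh+o(1),\ \lambda(Hz^0+c)+Hz^1\big\}.$$

For $i\in J$, the second argument equals $-\tilde w_i<sh_i$. For $i\notin J$, it tends to $+\infty$, while $sh_i=-\tilde w_i$. Hence $w^0\to\tilde w$.

*Step 3: the first iteration.* We have $p^0\to sh/\beta$, $c^0\to0$, and $\chi^0=-\epsilon w^0\to0$. Since $h\ge0$ and $Hh=0$,

$$g^0\to g_\circ(\tilde w),\qquad\pi^0\to sh/\beta+\pi_\circ(\tilde w),\qquad f^0\to f_\circ(\tilde w).$$

Thus (7) holds at $k=0$ for large $\lambda$, and (8) gives $w^1\to\hat w$ and $\xi^1\to0$. Lemma 4 applies. For fixed $\lambda$, its hypotheses are strict inequalities between quantities that depend continuously on $t_0$. They therefore hold on a neighborhood of $t_0$ in $S$.

Finally, $\epsilon\nu_k=O(\lambda^{-4})$ uniformly in $k$, and $r_1=O(\lambda^{-4})$. The stated bounds follow from (9) and $D_0=\lambda$. The objective is at least $\lambda^2\tau\|\bar t_k\|$, so it also tends to infinity. $\square$

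**Remark 3.** A matrix with independent, centered, unit-variance subgaussian entries recovers 5-sparse signals with probability at least $1-\delta$ when $m\ge C\log(2n/\delta)$. Here $C$ depends only on the subgaussian parameters ([11], Theorem 9.12). The exceptional set of Lemma 5 has measure zero, so Theorem 3 applies to Gaussian matrices of this size with the same probability.

After increasing $C$, it also applies to matrices with independent uniform entries in $[0,1]$, the ensemble named in the experiments of [1]. Indeed, differences of disjoint pairs of rows form a centered subgaussian matrix whose kernel contains $\ker A$. The theorem makes no claim about the particular starting point $A^Tb$ used in those experiments.

## 6. Conclusions

The largest bound on $\|A\|$ that guarantees bounded DF-LSTT iterates for all data and all admissible parameters is $2$. For fixed parameters and a generic matrix that recovers 5-sparse signals, a large change of units creates an open set of divergent runs, although the minimizers do not change.

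In practice, the data should be rescaled to $(\lambda A,\lambda b,\lambda^2\tau)$ with $\lambda\|A\|\le\sqrt2$, which restores the monotonicity assumed in [1]. For $\sqrt2<\|A\|\le2$ we have proved boundedness only, and whether the iterates always converge in this range remains open.
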